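# Optimal Best-in-Class Reductions for the Multi-Label F-Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning for the multi-label $F$-measure is commonly reduced to a collection of binary problems. The known regret transfer bounds for these reductions require the binary learners to approach Bayes optimality, which misspecified models cannot do. In this paper, we determine what is achievable when the binary learner only competes with a class $\mathcal H$, and the goal is to compete with the best multi-label classifier that uses one member of $\mathcal H$ per label. We give a polynomial-time reduction whose $F_\beta$-loss is at most $\rho_\beta$ times the best-in-class loss, plus $\epsilon$, for every distribution and any number of labels. Here $\rho_\beta=2$ for $\beta\ge1$ and $\rho_\beta=(1+\beta)^2/(2\beta)$ for $\beta<1$. We prove that this factor is optimal for every $\beta$, and that the optimal factor for the Jaccard loss is $2$. More generally, we show that for every multi-label loss, the guarantees attainable by reductions are exactly those permitted by the integrality gap of its convex envelope. All of them are attained by convex surrogates with one score per label.

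## 1. Introduction

In multi-label classification (MLC), each instance carries a subset of $s$ tags. Predictions are often scored by the $F_\beta$-measure, a weighted harmonic mean of precision and recall. This score couples the tags, while most available learning algorithms solve binary problems. A basic question is therefore how much of a guarantee for binary problems can be carried over to the $F_\beta$-measure.

Zhang, Ramaswamy and Agarwal (2020) gave an answer relative to the Bayes optimal classifier. They reduced the problem to $s^2+1$ binary class probability estimation problems and bounded the $F_\beta$-regret in terms of the binary regrets. Those regrets are measured against the true conditional probabilities. For a restricted model class they include approximation errors that do not shrink with more data, so the bound can be vacuous even when the class contains an excellent multi-label classifier.

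What a binary learner can promise without assumptions on the distribution is to do nearly as well as the best member of a class $\mathcal H$. The corresponding multi-label benchmark is the best classifier $(h_1,\dots,h_s)\in\mathcal H^s$, with the components chosen jointly for the $F_\beta$-measure.

Choosing the components separately can fail badly. Let the labeling be one uniformly random tag out of $s>2$. Let the instance $x\in\{0,1\}^s$ be its indicator vector, replaced by the all-ones vector with probability $2/s$. Let $\mathcal H$ consist of the coordinates and the constant $0$. The best classifier for each tag is the constant, which gives $F_\beta$-loss $1$. The classifier $x\mapsto x$ has loss at most $2/s$.

In this paper, we find the optimal transfer of best-in-class guarantees. Using only a binary learner for $\mathcal H$, our algorithm returns a classifier with

$$
F_\beta\text{-loss}\ \le\ \rho_\beta\cdot\big(\text{least }F_\beta\text{-loss in }\mathcal H^s\big)+\epsilon,
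\qquad
\rho_\beta=\begin{cases}2&\beta\ge1,\\[2pt] \dfrac{(1+\beta)^2}{2\beta}&\beta<1.\end{cases}
\tag{1}
$$

For fixed $\beta$, its overhead is polynomial in $s$ and $1/\epsilon$. The factor is $2$ for $F_1$ and $F_2$, and $9/4$ for $F_{0.5}$. The algorithm minimizes an explicit $s$-dimensional convex surrogate and then thresholds the scores at a random level.

No smaller factor holds for all $s$ unless the number of calls to the binary learner is of order $|\mathcal H|$. This follows from a theorem about arbitrary losses: a guarantee is attainable by a reduction if and only if it is attainable by minimizing the convex envelope of the loss and rounding. Thus, in the worst case, convex surrogates lose nothing against any other way of using a binary learner.

**Organization.** We review earlier work in Section 2 and set up the problem in Section 3. Section 4 constructs the surrogates, and Section 5 derives the algorithm and its regret transfer bound. Section 6 proves the lower bounds and the characterization for general losses. Section 7 compares our approach with that of Zhang et al. (2020).

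## 2. Related Work

**Consistent algorithms for the $F_\beta$-measure.** Dembczyński et al. (2011) showed that $s^2+1$ conditional probabilities determine a Bayes optimal prediction. Consistent algorithms built on such statistics were given by Dembczyński et al. (2013), Nowak et al. (2019) and Zhang et al. (2020). Zhang (2026a,b) proved that convex calibrated surrogates need dimension $\Theta(s^2)$ for $F_1$ and $\Theta(2^s)$ for the Jaccard loss. The benchmark in all these results is the Bayes optimal classifier.

**Guarantees for restricted classes.** Mao et al. (2024) proved $\mathcal H$-consistency bounds for multi-label losses, including $F_\beta$. These bounds contain minimizability gaps, which depend on the distribution and need not be small under misspecification. Raman et al. (2023) characterized multi-output learnability through the learnability of each coordinate, without requiring efficiency. We are not aware of an earlier efficient reduction to $\mathcal H$ that achieves (1) with any factor independent of $s$.

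**Aggregated $F$-measures.** If confusion counts are averaged before the ratio is taken, the problem reduces to cost-sensitive classification (Parambath et al., 2014; Mohri and Zhong, 2026). We study the instance-averaged measure, where this linearization is unavailable.

**Convex extensions of set functions.** The extension of Lovász (1983) was used to build surrogates for submodular losses by Yu and Blaschko (2015) and Berman et al. (2018). Yu and Blaschko (2016) treated losses, such as that of $F_1$, which are not submodular. Finocchiaro et al. (2022) showed that the Lovász hinge is generally inconsistent. One of the two terms of our surrogate is a Lovász extension, and rounding at a uniform threshold is classical. The idea that an integrality gap can determine the best possible guarantee is familiar from constraint satisfaction (Raghavendra, 2008).

**Optimization and lower-bound tools.** Our training procedure is the method of Frank and Wolfe (1956), analyzed as in Jaggi (2013) and smoothed as in Duchi et al. (2012) and Hazan and Kale (2012). Turning gradients into random binary labels is standard in agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010). Our statistical query bound uses the orthogonality argument of Blum et al. (1994).

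## 3. Preliminaries and Background

### 3.1 Problem Setup

**Labelings and losses.** We identify a labeling in $\{0,1\}^s$ with its set of active tags. For $\beta>0$, let

$$
F_\beta(y,\hat y)=\frac{(1+\beta^2)|y\cap\hat y|}{\beta^2|y|+|\hat y|},\qquad
\mathrm{Jac}(y,\hat y)=\frac{|y\cap\hat y|}{|y\cup\hat y|},\qquad
\mathrm{Cos}(y,\hat y)=\frac{|y\cap\hat y|}{\sqrt{|y||\hat y|}}.
$$

Each score is $1$ if both sets are empty and $0$ if exactly one is. The associated loss is one minus the score. Our general results apply to any loss $\ell:\mathcal Y\times\{0,1\}^s\to[0,1]$ with $\mathcal Y$ finite.

**Learning goal.** Let $D$ be a distribution on $\mathcal X\times\mathcal Y$, and let $\mathcal H$ be a nonempty class of measurable functions $\mathcal X\to\{0,1\}$. Write

$$
\mathrm{er}^\ell_D[\mathbf h]=\mathbf E\,\ell(y,\mathbf h(x)),\qquad
\mathrm{opt}^\ell_D=\inf_{\mathbf h\in\mathcal H^s}\mathrm{er}^\ell_D[\mathbf h].
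$$

The learned classifier may lie outside $\mathcal H^s$. It may also be randomized, in which case the expectation includes its randomness. We seek guarantees of the form $\mathrm{er}^\ell_D\le\rho\cdot\mathrm{opt}^\ell_D+d+\epsilon$, with $\rho>0$ and $d\ge0$.

**Binary learners.** For a distribution $P$ on $\mathcal X\times\{0,1\}$ and a function $g:\mathcal X\to\{0,1\}$, let

$$
\mathrm{regret}^{\mathcal H}_P[g]=P(g(x)\ne z)-\inf_{h\in\mathcal H}P(h(x)\ne z).
$$

An *agnostic learner* for $\mathcal H$ uses a sample from $P$ to make this regret at most a prescribed value, with a prescribed confidence. Its output need not belong to $\mathcal H$.

For the lower bounds, we grant the reduction an exact empirical risk minimizer.

**Definition 1 (Reductions).** Let $\mathcal H$ be finite. A *reduction* knows $\ell$ and $|\mathcal H|$, sees the labels of as many training examples as it wishes, and predicts on a fresh test instance. It accesses training and test instances in two ways only.

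- It may *call an oracle* with real weights $\omega_i$ on finitely many instances $x_i$. The oracle returns the $h\in\mathcal H$ minimizing $\sum_i\omega_ih(x_i)$, breaking ties in a fixed order.
- It may evaluate any returned hypothesis on any instance.

It makes *at most $q$ calls* if it halts within $q$ calls whatever the answers are. A pair $(\rho,d)$ is *attainable* for $\ell$ if, for each $\epsilon>0$, some reduction making $o(|\mathcal H|)$ calls has expected test loss at most $\rho\cdot\mathrm{opt}^\ell_D+d+\epsilon$ for all finite $\mathcal H$ and all $D$.

This definition limits neither running time nor sample size. The reductions we construct make a number of calls that does not depend on $\mathcal H$.

### 3.2 Convex Envelopes and Certificates

**Definition 2 (Convex envelope).** For $\mu\in[0,1]^s$, let $\ell^-(y,\mu)$ be the minimum of $\mathbf E_{\hat y\sim Q}\,\ell(y,\hat y)$ over distributions $Q$ on $\{0,1\}^s$ with mean $\mu$.

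The function $\ell^-(y,\cdot)$ is convex and agrees with $\ell(y,\cdot)$ on $\{0,1\}^s$. The next notion takes the place of calibration in our analysis.

**Definition 3 (Certificates).** Let $\psi:\mathcal Y\times\mathbb R^s\to\mathbb R$ be convex and $\Lambda$-Lipschitz for $\|\cdot\|_\infty$ in its second argument. Let $\mathrm{decode}$ be a randomized map from $[0,1]^s$ to $\{0,1\}^s$. The pair $(\psi,\mathrm{decode})$ is a *$(\rho,d)$-certificate* for $\ell$ if, for all $y$,

$$
\psi(y,\hat y)\le\rho\,\ell(y,\hat y)+d\qquad\text{for all }\hat y\in\{0,1\}^s,\tag{U}
$$

$$
\mathbf E\,\ell(y,\mathrm{decode}(\mu))\le\psi(y,\mu)\qquad\text{for all }\mu\in[0,1]^s.\tag{R}
$$

## 4. Convex Surrogates for $F_\beta$

Fix $\beta>0$. Put $\tau=1$ if $\beta\ge1$, and $\tau=2\beta/(1+\beta^2)$ if $\beta<1$. In both cases $\rho_\beta=1+1/\tau$.

For a labeling $y$ with $k=|y|\ge1$, put $k'=k\max\{1,\beta^2\}$. We describe a prediction $\hat y$ by its recall and its scaled number of false positives:

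$$
r=|y\cap\hat y|/k,\qquad b=|\hat y\setminus y|/k'.
$$

**The surrogate.** Define

$$
w(b)=\frac b{1+b},\qquad \lambda(r)=\frac{\beta^2(1-r)}{\beta^2+r}.
$$

Thus $\lambda(r)$ is the $F_\beta$-loss at recall $r$ when there are no false positives. For $\beta\ge1$ let $\phi(r)=1-r$. For $\beta<1$ let

$$
\phi(r)=\begin{cases}1-r/\tau&r\le\beta,\\ \rho_\beta\,\lambda(r)&r\ge\beta.\end{cases}
$$

Both pieces have value $(1-\beta^2)/2$ and slope $-1/\tau$ at $r=\beta$. Hence $\phi$ is convex and $(1/\tau)$-Lipschitz on $\mathbb R$. For $\beta<1$, convexity of $\lambda$ also gives $\phi\le\rho_\beta\lambda$ on $[0,\infty)$.

For $\mu\in\mathbb R^s$, let $\mu_{(1)}\ge\dots\ge\mu_{(s-k)}$ be the scores of the tags outside $y$. Define

$$
\psi_\beta(y,\mu)=\phi\Big(\frac1k\sum_{j\in y}\mu_j\Big)+\frac1\tau\sum_{i=1}^{s-k}\Big[w\Big(\frac i{k'}\Big)-w\Big(\frac{i-1}{k'}\Big)\Big]\mu_{(i)},
\tag{2}
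$$

and $\psi_\beta(\emptyset,\mu)=\tau^{-1}\max_j\mu_j$.

The bracketed weights are nonnegative and nonincreasing, and their sum is at most $1$. So the second sum in (2) is a maximum of linear functions, one for each ordering of the inactive tags. It follows that $\psi_\beta$ is convex and $(2/\tau)$-Lipschitz for $\|\cdot\|_\infty$. A subgradient can be computed by sorting.

**The decode mapping.** For $\mu\in[0,1]^s$, let $\hat y(\theta)=\{j:\mu_j>\theta\}$ and

$$
M=\sum_j(\mu_j-\tau)_+=\int_\tau^1|\hat y(\theta)|\,d\theta.
$$

The map $\mathrm{decode}_\beta$ works as follows.

1. Draw $T$ uniformly from $[0,\tau]$. If $M=0$, output $\hat y(T)$.
2. If $M>0$, output $\hat y(T)$ with probability $\tau|\hat y(T)|\big/\big(\tau|\hat y(T)|+M\big)$.
3. With the remaining probability, draw $\theta\in[\tau,1]$ with density $|\hat y(\theta)|/M$ and output $\hat y(\theta)$.

To carry out step 3, pick $j$ with probability $(\mu_j-\tau)_+/M$ and then $\theta$ uniformly from $[\tau,\mu_j]$. Decoding therefore takes $O(s)$ time. For $\beta\ge1$ we have $M=0$, and the map is a uniformly random threshold.

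**Theorem 4.** *For every $\beta>0$ and every $s$, the pair $(\psi_\beta,\mathrm{decode}_\beta)$ is a $(\rho_\beta,0)$-certificate for $1-F_\beta$, with $\Lambda=2/\tau$. Moreover, $(\psi_1,\mathrm{decode}_1)$ is a $(2,0)$-certificate for $1-G$ whenever $\mathrm{Jac}\le G\le\mathrm{Cos}$.*

The case $\beta<1$ rests on the following lemma. Part (b) will bound the loss for a fixed $T$ by an expression that is affine in the recall. Part (a) identifies its average over $T$ as a tangent of $\phi$.

**Lemma 5.** *Let $0<\beta<1$ and $c\in[0,1]$. Put*

$$
u=\frac{1-\tau}\tau\,c,\qquad\gamma=\frac{(1-\beta)c}{\beta(1+\beta)},\qquad K=(1+\gamma)^2.
$$

*(a) For all real $\bar r$,*

$$
\frac{1-\bar r/\tau+u(2-c)}K\le\phi(\bar r).
$$

*(b) For all $r\in[c,1]$ and $z\ge0$ with $r+u+z>0$,*

$$
\frac{r\lambda(r)+u\lambda(c)+z}{r+u+z}\le w(z)+\frac{1-r+u(1-c)}K.
$$

*Proof.* The definitions give

$$
u=\frac{(1-\beta)^2c}{2\beta},\qquad 2u=(1-\beta^2)\gamma,\qquad uc=\rho_\beta\beta^2\gamma^2.\tag{3}
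$$

(a) Let $r_0=\beta+(1-\beta)c\ge\beta$, so that $\beta^2+r_0=\beta(1+\beta)(1+\gamma)$. Since $\lambda(r)=\beta^2(1+\beta^2)/(\beta^2+r)-\beta^2$, the tangent to $\phi$ at $r_0$ is

$$
\bar r\ \mapsto\ \frac{2\beta(1+\beta)(1+\gamma)-\beta^2-\bar r}{\tau K}-\rho_\beta\beta^2
=\frac{1-\bar r/\tau+(1-\beta^2)\gamma-\rho_\beta\beta^2\gamma^2}K.
$$

By (3) this is the left side of (a). It lies below $\phi$ by convexity.

(b) Write

$$
a=r+u,\qquad\Delta=1-r+u(1-c)\ge0,\qquad J=1+c/\beta^2,\qquad A=J(1+u).
$$

*Step 1: the terms without $z$.* Direct expansion gives

$$
\begin{aligned}
J\big(r\lambda(r)+u\lambda(c)\big)&=r(1-r)+u(1-c)-(1-r)(r-c)\frac r{\beta^2+r},\\
\frac{a\Delta}{1+u}&=r(1-r)+u(1-c)-(1-r)(r-c)\frac u{1+u}.
\end{aligned}
$$

By (3) we have $\beta^2u\le c\le r$, so $r/(\beta^2+r)\ge u/(1+u)$. Therefore $r\lambda(r)+u\lambda(c)\le a\Delta/A$. Since $z-(a+z)w(z)=(1-a)w(z)$, it suffices to prove

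$$
\frac{a\Delta/A+(1-a)w(z)}{a+z}\le\frac\Delta K.\tag{4}
$$

*Step 2: comparing $A$ with $K$.* By (3), $uJ=u+\rho_\beta\gamma^2$. Using $\rho_\beta-1=1/\tau$, we get

$$
u(A-K)=(u-\gamma)^2+\frac{\gamma^2(1+u)}\tau.
$$

Hence $A\ge K$; when $u=0$, both equal $1$. This proves (4) if $a\ge1$. Since $a\ge c+u=u/(1-\tau)$, the same identity gives

$$
a\Big(1-\frac KA\Big)\ge\frac{\gamma^2}{\tau(1-\tau)J}.\tag{5}
$$

*Step 3: the case $a<1$.* Now $u<1$. Put $\nu=(1-u)/(1+u)\in(0,1]$. We have $1-a\le\nu\Delta$, because

$$
(1-u)\Delta-(1+u)(1-a)=u(2r-c+uc)\ge0.
$$

So (4) follows from

$$
K\nu\,w(z)-z\le a(1-K/A).\tag{6}
$$

The maximum of the left side over $z\ge0$ is $(\sqrt{K\nu}-1)_+^2$. This is at most $\gamma^2\nu$, since $\sqrt{K\nu}=(1+\gamma)\sqrt\nu$ and $\nu\le1$.

By (5), it remains to check that $\tau(1-\tau)J\le1/\nu$. Using $(1-\tau)c=\tau u$ and $\tau\le2\beta$,

$$
\tau(1-\tau)J=\tau(1-\tau)+\frac{\tau^2u}{\beta^2}\le\frac14+4u\le\frac{1+u}{1-u}.
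$$

The last inequality is equivalent to $16u^2-11u+3\ge0$, which holds because the discriminant is negative. ∎

*Proof of Theorem 4.* First let $y=\emptyset$. The loss is then $\mathbf 1(\hat y\ne\emptyset)$, so (U) holds because $1/\tau\le\rho_\beta$. The decoded set is nonempty only if $T<\max_j\mu_j$, which gives (R).

Now let $y\ne\emptyset$. For $\mu\in[0,1]^s$, let $r(\theta)$ and $b(\theta)$ be the parameters of $\hat y(\theta)$. Both are nonincreasing in $\theta$, and (2) can be written as

$$
\psi_\beta(y,\mu)=\phi(\bar r)+\frac1\tau\int_0^1w(b(\theta))\,d\theta,\qquad\bar r=\int_0^1r(\theta)\,d\theta.\tag{7}
$$

At a point of $\{0,1\}^s$ with parameters $(r,b)$, this equals $\phi(r)+w(b)/\tau$.

*The case $\beta\ge1$.* With $\alpha=\beta^2/(1+\beta^2)\in[\frac12,1)$, we have $F_\beta=r/\big(r+\alpha(1-r+b)\big)$. For $r>0$, it follows that

$$
r-w(b)\le\frac r{1+b}\le F_\beta\le\frac{2r}{1+r+b}\le\frac r{\sqrt{r+b}}\le\frac12\Big(r+\frac r{r+b}\Big)\le\frac{r+1-w(b)}2.
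$$

The two outer bounds on $F_\beta$ also hold for $r=0$. So

$$
1-F_\beta\ \le\ 1-r+w(b)\ \le\ 2(1-F_\beta).
$$

The right inequality is (U). Integrating the left inequality over the threshold and using (7) gives (R). For $\beta=1$, the second and fifth terms of the chain are $\mathrm{Jac}$ and $\mathrm{Cos}$, so the same argument applies to $G$.

*The case $\beta<1$: proof of (U).* Here $F_\beta=(1+\beta^2)r/(\beta^2+r+b)$. Put $\pi=1/(1+b)=1-w(b)$. Since $r+b\ge r/\pi$, we have $F_\beta\le\pi\big(1-\lambda(r/\pi)\big)$. Using $\rho_\beta\lambda\ge\phi$, $\phi(0)=1$ and the convexity of $\phi$,

$$
\begin{aligned}
\rho_\beta(1-F_\beta)&\ge\rho_\beta(1-\pi)+\pi\phi(r/\pi)\\
&=\frac{1-\pi}\tau+(1-\pi)\phi(0)+\pi\phi(r/\pi)\ \ge\ \frac{w(b)}\tau+\phi(r).
\end{aligned}
$$

*The case $\beta<1$: proof of (R).* Let $m(\theta)=r(\theta)+b(\theta)=|\hat y(\theta)|/k$, and let $L(\theta)$ be the loss of $\hat y(\theta)$. Since $m/(\beta^2+m)\ge r/(\beta^2+r)$, we have $m(1-L)\ge r(1-\lambda(r))$. That is,

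$$
m(\theta)L(\theta)\le r(\theta)\lambda(r(\theta))+b(\theta).\tag{8}
$$

Set

$$
c=\frac1{1-\tau}\int_\tau^1r(\theta)\,d\theta,\qquad v=\frac1\tau\int_\tau^1b(\theta)\,d\theta,
$$

and define $u$ and $K$ from $c$ as in Lemma 5. The function $r\lambda(r)=r-(1+\beta^2)r^2/(\beta^2+r)$ is concave. Hence (8) and Jensen's inequality give $\frac1\tau\int_\tau^1mL\,d\theta\le u\lambda(c)+v$.

Condition on $T$, and write $r=r(T)\ge c$ and $z=b(T)+v$. If $m(T)>0$, the conditional expected loss is

$$
\frac{m(T)L(T)+\frac1\tau\int_\tau^1mL\,d\theta}{m(T)+\frac1\tau\int_\tau^1m\,d\theta}
\le\frac{r\lambda(r)+u\lambda(c)+z}{r+u+z}
\le w(z)+\frac{1-r+u(1-c)}K,
$$

by Lemma 5(b). If $m(T)=0$, then $r=c=u=z=0$, and the loss and the final bound both equal $1$.

Since $w$ is concave and $b(\theta)\le b(T)$ for $\theta\ge\tau$,

$$
w(z)\le w(b(T))+\frac v{(1+b(T))^2}\le w(b(T))+\frac1\tau\int_\tau^1w(b(\theta))\,d\theta.
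$$

Now average over $T$, noting that $\mathbf E\,r(T)=\bar r/\tau-u$. The expected loss is at most

$$
\frac1\tau\int_0^1w(b(\theta))\,d\theta+\frac{1-\bar r/\tau+u(2-c)}K.
$$

By Lemma 5(a) and (7), this is at most $\psi_\beta(y,\mu)$. ∎

## 5. Regret Transfer Bound

We now show that every certificate yields a learning algorithm whose only subroutine is a binary learner for $\mathcal H$.

**Algorithm 1 (Surrogate minimization with a binary learner).**

*Input:* a certificate $(\psi,\mathrm{decode})$ with Lipschitz constant $\Lambda$, a binary learner, and a number of rounds $n$.

1. Set $\sigma=\sqrt{s/n}$ and $\mathbf f_0\equiv0$.
2. For $t=1,\dots,n$:
   - For each $j\in[s]$, define a distribution $P_{t,j}$ of pairs $(x,z)$ as follows. Draw $(x,y)\sim D$, and draw $\xi$ uniformly from $[-1,1]^s$. Let $V$ be a subgradient of $\psi(y,\cdot)$ at $\mathbf f_{t-1}(x)+\sigma\xi$. Set $z=1$ with probability $(1-V_j/\Lambda)/2$, and $z=0$ otherwise.
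   - Run the binary learner on a fresh sample from each $P_{t,j}$, obtaining $\mathbf g_t=(g_{t,1},\dots,g_{t,s})$.
   - Set $\mathbf f_t=(1-\eta_t)\mathbf f_{t-1}+\eta_t\mathbf g_t$, where $\eta_t=2/(t+1)$.
3. Output $\mathrm{decode}\circ\mathbf f_n$.

The probabilities are well defined because $\|V\|_1\le\Lambda$. Every $\mathbf f_t$ takes values in $[0,1]^s$.

**Theorem 6.** *Let $(\psi,\mathrm{decode})$ be a $(\rho,d)$-certificate for $\ell$. For all $\mathcal H$ and $D$, and whatever the binary learner returns,*

$$
\mathrm{er}^\ell_D[\mathrm{decode}\circ\mathbf f_n]\le\rho\cdot\mathrm{opt}^\ell_D+d+\Lambda\sum_{t=1}^n\frac{2t}{n(n+1)}\sum_{j=1}^s\mathrm{regret}^{\mathcal H}_{P_{t,j}}[g_{t,j}]+4\Lambda\sqrt{\frac sn}.
$$

*Proof.* Let $\tilde\psi(y,\mu)=\mathbf E_\xi\,\psi(y,\mu+\sigma\xi)$. This function is convex and within $\Lambda\sigma$ of $\psi$. Its gradient is $\mathbf E_\xi\nabla\psi(y,\mu+\sigma\xi)$.

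The laws of $\mu+\sigma\xi$ and $\mu'+\sigma\xi$ are within $s\|\mu-\mu'\|_\infty/(2\sigma)$ in total variation. So the gradients of $\tilde\psi$ at $\mu$ and $\mu'$ differ by at most $\Lambda s\|\mu-\mu'\|_\infty/\sigma$ in $\|\cdot\|_1$. With $C=\Lambda s/(2\sigma)$, this gives

$$
\tilde\psi(y,\mu')\le\tilde\psi(y,\mu)+\langle\nabla\tilde\psi(y,\mu),\mu'-\mu\rangle+C\|\mu'-\mu\|_\infty^2.\tag{9}
$$

Fix $\mathbf h\in\mathcal H^s$, and let $R_t=\sum_j\mathrm{regret}^{\mathcal H}_{P_{t,j}}[g_{t,j}]$. For any $g:\mathcal X\to\{0,1\}$,

$$
P_{t,j}(g(x)\ne z)=P_{t,j}(z=1)+\mathbf E[V_j\,g(x)]/\Lambda.
$$

Applying this to $g_{t,j}$ and $h_j$, and summing over $j$, gives

$$
\mathbf E\big\langle\nabla\tilde\psi(y,\mathbf f_{t-1}(x)),\,\mathbf g_t(x)-\mathbf h(x)\big\rangle\le\Lambda R_t.\tag{10}
$$

Let $\delta_t=\mathbf E\,\tilde\psi(y,\mathbf f_t(x))-\mathbf E\,\tilde\psi(y,\mathbf h(x))$. By (9), (10) and convexity,

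$$
\delta_t\le(1-\eta_t)\delta_{t-1}+\eta_t\Lambda R_t+C\eta_t^2.
$$

Multiplying by $t(t+1)/2$ and summing over $t$ yields

$$
\delta_n\le\Lambda\sum_t\frac{2t}{n(n+1)}R_t+\frac{4C}{n+1}.
$$

Finally, (R) and (U) give

$$
\mathrm{er}^\ell_D[\mathrm{decode}\circ\mathbf f_n]\le\mathbf E\,\psi(y,\mathbf f_n(x))\le\rho\,\mathrm{er}^\ell_D[\mathbf h]+d+\delta_n+2\Lambda\sigma.
$$

Both $4C/(n+1)$ and $2\Lambda\sigma$ are at most $2\Lambda\sqrt{s/n}$. Taking the infimum over $\mathbf h$ completes the proof. ∎

**Corollary 7.** *Suppose $\mathcal H$ has an agnostic learner, and let $\epsilon,\delta\in(0,1)$. For every $D$, Algorithm 1 with $(\psi_\beta,\mathrm{decode}_\beta)$ achieves (1) with probability at least $1-\delta$. It makes $O(s^2/(\tau\epsilon)^2)$ calls to the learner, each with regret target $\tau\epsilon/(4s)$. The remaining work is polynomial in the number of calls, the learner's sample size and the evaluation time of its hypotheses. For $\beta=1$, the one output classifier achieves factor $2$ simultaneously for all scores between $\mathrm{Jac}$ and $\mathrm{Cos}$.*

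*Proof.* Combine Theorems 4 and 6 with $\Lambda=2/\tau$ and $n=\lceil64\Lambda^2s/\epsilon^2\rceil$. Allow each call a failure probability of $\delta/(ns)$. ∎

**Remark.** All the binary problems have the same instance marginal as $D$, so a learner designed for that marginal is enough. The output can also be made deterministic. Each seed for $\mathrm{decode}$ defines a deterministic classifier. By Markov's inequality, $O(\epsilon^{-1}\log(1/\delta))$ random seeds include one with error within $\epsilon$ of the average, with probability at least $1-\delta$. Selecting by validation costs a further $\epsilon$.

## 6. Optimality

### 6.1 Hard Distributions from the Convex Envelope

Fix a loss $\ell$, a distribution $p$ on $\mathcal Y$ and a point $\mu\in[0,1]^s$. Let

$$
L^*(p)=\min_{\hat y}\mathbf E_{y\sim p}\,\ell(y,\hat y).
$$

For each $y$, choose a distribution $Q_y$ with mean $\mu$ that attains $\ell^-(y,\mu)$.

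For $N\ge2$, let $\mathcal X=\{0,1\}^{s\times N}$, and let $\mathcal H$ consist of the $sN$ coordinates. For $\kappa\in[N]^s$, define $D_\kappa$ as follows. Draw $y\sim p$, and draw the *planted* coordinates $(x_{j,\kappa_j})_{j\in[s]}$ from $Q_y$. Draw every other coordinate $x_{j,i}$ independently from $\mathrm{Bernoulli}(\mu_j)$.

Using the planted coordinates as the classifier shows that

$$
\mathrm{opt}^\ell_{D_\kappa}\le\mathbf E_{y\sim p}\,\ell^-(y,\mu).\tag{11}
$$

However, each single coordinate is independent of $y$. We show that this defeats three kinds of algorithm.

Recall that a *statistical query* of tolerance $\zeta$ returns the mean of a chosen function $\mathcal X\times\mathcal Y\to[-1,1]$, up to an adversarial error of at most $\zeta$ (Kearns, 1998). Unlike a reduction, such a query may inspect the entire instance.

**Proposition 8.** *Let $\kappa$ be uniformly random, and let the data come from $D_\kappa$.*

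*(a) Every reduction making at most $q$ calls has expected test loss at least $L^*(p)-sq/N$.*

*(b) Every algorithm making at most $q$ statistical queries of tolerance $\zeta$ has, for some valid answers, expected error at least*

$$
L^*(p)-\frac{\sqrt{C_0}}N-\frac{C_0\,q}{(\zeta N)^2},
$$

*where $C_0$ depends only on $p$, $\mu$ and the distributions $Q_y$.*

*(c) Take any convex surrogate, of any dimension, with any decoding map. Minimize its population risk over affine scores $Wx+\mathbf b$, with a positive ridge penalty on $W$. Every minimizer has error at least $L^*(p)$.*

*Proof.* Let $D_0$ be the distribution under which $y\sim p$ and all the $x_{j,i}\sim\mathrm{Bernoulli}(\mu_j)$ are independent.

(a) Alongside the true run of the reduction, consider a *clean run* with the same data and coins, in which the oracle minimizes over unplanted coordinates only. The clean prediction is independent of the test label, so its expected loss is at least $L^*(p)$.

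Let $E_j$ be the event that, at some call of the clean run, the true oracle would prefer the coordinate $(j,\kappa_j)$ to the clean answer. If no $E_j$ occurs, the two runs coincide. It therefore suffices to show that $\mathbf P(E_j)\le q/N$.

The event $E_j$ is determined by $\kappa$, the coins, the labels, the unplanted coordinates and the one planted coordinate $(j,\kappa_j)$. Their joint law is unchanged if we draw the data from $D_0$, independently of $\kappa$. So we may compute $\mathbf P(E_j)$ in that experiment.

If $E_j$ occurs, the true run returns a planted coordinate at some call, since it agrees with the clean run until it first does so. Under $D_0$, the true run is independent of $\kappa$. Each of its at most $q$ answers is thus planted with probability $1/N$.

(b) Let $I=\{j:0<\mu_j<1\}$. Coordinates $x_{j,i}$ with $j\notin I$ are constant under both $D_0$ and $D_\kappa$. For $S\subseteq I$, put

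$$
\chi_{S,\kappa}(x)=\prod_{j\in S}\frac{x_{j,\kappa_j}-\mu_j}{\sqrt{\mu_j(1-\mu_j)}}.
$$

Distinct pairs $(S,\kappa|_S)$ give orthonormal functions under $D_0$. Every $Q_y$ has mean $\mu$, so the density of $D_\kappa$ with respect to $D_0$ has no terms with $|S|=1$. It therefore has the form

$$
1+\sum_{|S|\ge2}a_S(y)\,\chi_{S,\kappa}(x),
$$

with coefficients that do not depend on $\kappa$ or $N$. Let $C_0=\mathbf E_y\sum_{|S|\ge2}a_S(y)^2$.

For a query $\varphi$, the Cauchy–Schwarz inequality gives

$$
\mathbf E_\kappa\big(\mathbf E_{D_\kappa}\varphi-\mathbf E_{D_0}\varphi\big)^2
\le C_0\,\mathbf E_y\sum_{|S|\ge2}\mathbf E_\kappa\big\langle\varphi(\cdot,y),\chi_{S,\kappa}\big\rangle^2\le\frac{C_0}{N^2}.\tag{12}
$$

The last step uses Bessel's inequality and the fact that each value of $\kappa|_S$ has probability at most $N^{-2}$.

Fix the algorithm's coins, and answer every query with its mean under $D_0$. The queries and the final classifier are then independent of $\kappa$. By (12) and Markov's inequality, all these answers are valid except with probability at most $C_0q/(\zeta N)^2$. The final classifier has error at least $L^*(p)$ under $D_0$. Applying (12) to its loss function proves the claim.

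(c) The conditional mean $\bar x=\mathbf E[x\mid y]$ does not depend on $y$. By Jensen's inequality, the constant score $W\bar x+\mathbf b$ has surrogate risk no larger than that of $Wx+\mathbf b$. The penalty then forces $W=0$, and a classifier that ignores $x$ has error at least $L^*(p)$. ∎

### 6.2 A Characterization for Every Loss

**Theorem 9.** *For every loss $\ell:\mathcal Y\times\{0,1\}^s\to[0,1]$ and all $\rho>0$ and $d\ge0$, the following are equivalent.*

1. *The pair $(\rho,d)$ is attainable for $\ell$.*
2. *For all distributions $p$ on $\mathcal Y$ and all $\mu\in[0,1]^s$,*
$$L^*(p)\le\rho\,\mathbf E_{y\sim p}\,\ell^-(y,\mu)+d.$$
3. *The loss $\ell$ has a $(\rho,d)$-certificate.*

*When these hold, the surrogate can be taken to be $\rho\,\ell^-+d$ on $[0,1]^s$, and $\mathrm{poly}(s,\rho,1/\epsilon)$ calls suffice.*

*Proof.* $(1\Rightarrow2)$. Fix $p$, $\mu$ and $\epsilon$, and run the reduction on $D_\kappa$ with $\kappa$ random. By (11) and Proposition 8(a),

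$$
L^*(p)-sq/N\le\rho\,\mathbf E_p\,\ell^-(y,\mu)+d+\epsilon,
$$

where $q=o(N)$. Let $N\to\infty$ and then $\epsilon\to0$.

$(2\Rightarrow3)$. Fix $\mu$, and apply the minimax theorem to the finite game with payoff $\ell(y,\hat y)-\rho\,\ell^-(y,\mu)-d$. We obtain a distribution over $\hat y$ whose expected loss is at most $\rho\,\ell^-(y,\mu)+d$ for every $y$. Let $\mathrm{decode}(\mu)$ sample from the distribution of least Euclidean norm with this property, which is a measurable choice.

Changing one marginal of a distribution on $\{0,1\}^s$ by $t$ only requires flipping that bit on an event of probability $|t|$. So $\ell^-(y,\cdot)$ is $1$-Lipschitz for $\|\cdot\|_1$. Define

$$
\psi(y,\mu)=d+\rho\min_{\mu'\in[0,1]^s}\big(\ell^-(y,\mu')+\|\mu-\mu'\|_1\big).
$$

This function is convex and $\rho s$-Lipschitz for $\|\cdot\|_\infty$, and it equals $\rho\,\ell^-+d$ on the cube. Thus (U) and (R) hold.

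$(3\Rightarrow1)$. For finite $\mathcal H$, one oracle call with weights $1-2z_i$ minimizes the empirical binary error. Its expected regret tends to zero as the sample grows, uniformly over distributions. With this learner, Algorithm 1 is a reduction. By Theorem 6 it needs $O(\Lambda^2s^2/\epsilon^2+s)$ calls, independently of $\mathcal H$. ∎

In particular, the best multiplicative factor for any loss is the integrality gap of its convex envelope: the least $\rho$ for which condition 2 holds with $d=0$.

### 6.3 The Optimal Factor for $F_\beta$

**Theorem 10.** *Let $\beta>0$. A pair $(\rho,d)$ is attainable for $1-F_\beta$ for every $s$ if and only if*

$$
\frac\rho{\rho_\beta}+d\ge1.
$$

*In particular, the optimal multiplicative factor is $\rho_\beta$, and the optimal additive regret is $1-1/\rho_\beta$. The same holds, with $2$ in place of $\rho_\beta$, for every score between $\mathrm{Jac}$ and $\mathrm{Cos}$.*

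*Proof.* By Theorems 4 and 9, condition 2 of Theorem 9 holds for $(\rho_\beta,0)$. The inequality in that condition holds trivially for $(0,1)$. It is preserved by taking convex combinations and by increasing either parameter. This proves sufficiency.

For necessity, split $s=nk$ tags into $n$ blocks of size $k$. Let $p$ be uniform on the $n$ labelings that consist of one block. Every fixed prediction satisfies

$$
\mathbf E_pF_\beta(y,\hat y)=\frac{(1+\beta^2)|\hat y|}{n(\beta^2k+|\hat y|)}\le\frac{1+\beta^2}n,\qquad
\mathbf E_p\mathrm{Cos}(y,\hat y)=\frac{\sqrt{|\hat y|}}{n\sqrt k}\le\frac1{\sqrt n}.
$$

So $L^*(p)\to1$ as $n\to\infty$, for each of the losses considered.

Let $\beta_0=\min\{1,\beta\}$ for $F_\beta$, and $\beta_0=1$ for the other scores. Let every coordinate of $\mu$ equal $\theta=\beta_0/(1+\beta_0)$. Given $y$, form a random prediction as follows. With probability $\theta$, take the complement of $y$. Otherwise, keep each tag of $y$ independently with probability $\beta_0$, and take no other tag. This prediction has mean $\mu$, since $(1-\theta)\beta_0=\theta$.

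If $\beta_0=1$, the prediction equals $y$ with probability $1/2$, so $\ell^-(y,\mu)\le1/2$. If $\beta_0<1$, then with $Z\sim\mathrm{Binomial}(k,\beta)$,

$$
\ell^-(y,\mu)\le\theta+(1-\theta)\,\mathbf E\,\lambda(Z/k)\ \xrightarrow{k\to\infty}\ \theta+(1-\theta)\lambda(\beta)=\frac{2\beta}{(1+\beta)^2}.
$$

Letting $n,k\to\infty$ in condition 2 of Theorem 9 gives $1\le\rho/\rho_\beta+d$. ∎

**Remark.** The same factor is optimal in the other two models of Proposition 8. For fixed $s$, $\beta$ and $\epsilon$, Algorithm 1 can be run with $O(|\mathcal H|)$ statistical queries of constant tolerance, by estimating the error of each member of $\mathcal H$ in each call. By part (b), any factor below $\rho_\beta$ requires $\Omega(|\mathcal H|^2)$ such queries, for some fixed $s$ and $\epsilon$.

Likewise, when $\mathcal H$ consists of binary features, minimizing $\psi_\beta$ over affine maps from $\mathcal X$ into $[0,1]^s$ achieves $\rho_\beta$, by (U) and (R). By part (c), no convex surrogate trained over ridge-regularized affine models guarantees a smaller factor.

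## 7. Relationship with the Calibrated Surrogates of Zhang et al. (2020)

The transfer bound of Zhang et al. (2020) measures regret against Bayes optimal predictors on both sides, and it tends to zero with the binary regrets. Theorem 6 uses best-in-class benchmarks on both sides, and it pays the factor $\rho_\beta$. Theorem 10 shows that this price is unavoidable.

Calibration does not remove it. Take $\beta=1$ and $k=1$ in the proof of Theorem 10, and form the distribution $D_\kappa$. A classifier that reads one feature per tag has $F_1$-accuracy $1/2$. By Proposition 8(c), every ridge-regularized affine model fitted with a convex surrogate has accuracy at most $2/s$, even with unlimited data. This includes the logistic models of Zhang et al. (2020) and Dembczyński et al. (2013).

The two questions also depend on different properties of the loss. Calibrated convex surrogates need quadratic dimension for $F_1$ and exponential dimension for Jaccard (Zhang, 2026a,b). Yet one $s$-dimensional surrogate gives the optimal best-in-class factor for both. Conversely, the $F_\beta$ score matrix has rank at most $s^2+1$ for every $\beta$ (Zhang et al., 2020), while $\rho_\beta\to\infty$ as $\beta\to0$.

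We do not claim that our surrogates are calibrated. The two guarantees can nevertheless be combined by training both classifiers and selecting one on a validation sample. The result achieves the factor $\rho_\beta$, and it is Bayes consistent whenever the calibrated learner is.

## 8. Conclusion

We have determined how well a best-in-class guarantee for binary classification can be transferred to the instance-averaged $F_\beta$-measure. The optimal factor is $2$ for $\beta\ge1$ and $(1+\beta)^2/(2\beta)$ for $\beta<1$, and a polynomial-time reduction attains it. For an arbitrary loss, the answer is the integrality gap of the convex envelope.

Our lower bounds concern reductions, statistical queries and convex surrogates over affine models. They do not exclude better algorithms that exploit the structure of a particular class $\mathcal H$. For a general loss, our reduction makes polynomially many calls, but evaluating the envelope and decoding may take time exponential in $s$. It remains open which other losses admit an optimal certificate that can be computed efficiently.
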